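\documentclass[10pt]{article}
\usepackage[a4paper,total={6.5in,10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{eg}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}
\newcommand{\bd}{\mathbf d}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\dist}{dist}

\title{Numerical analysis of non-monotone first-order mean field games\\ with generically perturbed terminal costs}
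\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove error bounds for a particle discretization of first-order mean field games with non-separable Hamiltonians on arbitrary time horizons. Neither Lasry--Lions monotonicity nor displacement monotonicity is assumed, so there may be several equilibria, value functions may have shocks, and atoms may split. The data are smooth and coercive, the coupling is smoothing, and the initial distribution is any compactly supported probability measure. We add two terms to the terminal cost: an arbitrarily weak repulsive interaction, which can be omitted if the initial distribution has a bounded density, and a small potential from a sufficiently large finite-dimensional family. For almost every such potential, the set of discrete equilibria converges to the finite set of exact equilibria at the rate $N^{-1/d}+\tau$ in the Hausdorff sense. Here $\tau$ is the time step and the $N$ initial particles are suitably placed and weighted. Distributions are compared against smooth test functions, or in $\cW_1$ for bounded initial densities, and value functions are compared locally uniformly. Under the same hypotheses we obtain a two-sided a posteriori bound and a linearly convergent local iteration near every equilibrium.
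\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Mean field games (MFGs), due to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, describe equilibria among a continuum of small players, each of whom solves a control problem that depends on the distribution of the others. For deterministic players, the value function $u$ and the distribution $m$ formally satisfy
\begin{equation}\label{pde}
\begin{cases}
-\partial_tu+H(x,-D_xu,m_t)=0&\text{in }(0,T)\times\R^d,\\
\partial_tm+D_x\cdot\big(m\,D_pH(x,-D_xu,m_t)\big)=0&\text{in }(0,T)\times\R^d,\\
u(T,\cdot)=g(\cdot,m_T),\qquad m_0=\rho_0.
\end{cases}
\end{equation}
We allow $H$ to be \emph{non-separable}, so that the cost of moving can depend on the crowd.

M\'esz\'aros and Osborne \cite{MO} recently gave the first error analysis for such systems. They discretize the characteristics with $N$ particles and an Euler step $\tau$, allow $\rho_0$ to be singular, and bound the error by the initial quantization error plus $\tau$. For optimal quantizers this gives the rate $N^{-1/d}+\tau$. Their argument rests on displacement monotonicity, which makes the equilibrium unique and $D_xu$ Lipschitz, so that a particle never has to choose between two paths. This hypothesis forces the costs to be convex in the state, and therefore already excludes two competing destinations. We ask what remains of their theorem without it.

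\medskip
\noindent{\bf Related literature.}

\medskip
\emph{Analysis of MFG systems.} Global uniqueness is usually derived from Lasry--Lions monotonicity \cite{LL} or displacement monotonicity \cite{MM}. Without monotonicity, equilibria still exist as measures on paths \cite{CC}. For second-order potential games, Briani and Cardaliaguet \cite{BC} introduced stable solutions, defined by a non-degenerate linearization. For first-order games, Bressan and Nguyen \cite{BN} proved that the best reply is generically single-valued, and conjectured that a generic game has finitely many equilibria, all structurally stable. Our notion of genericity is measure-theoretic, and we do not address their Baire category formulation.

\medskip
\emph{Numerical analysis of MFG systems.} Qualitative convergence results for first-order games are available for semi-Lagrangian schemes \cite{CS} and finite-state approximations \cite{HS,GMS}; see also \cite{CCS}. Berry, Ley and Silva \cite{BLS} obtain rates without monotonicity for stationary second-order systems, near solutions that are assumed to be stable. That approach differentiates the equations, which is not available when $u$ has shocks and $\rho_0$ may charge them. We know of no earlier convergence rate for first-order games in this regime.

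\medskip
\noindent{\bf Contributions.}

\medskip
We assume that $H$ and $g$ are smooth, that the costs are coercive, and that the dependence on the measure is Lipschitz for a distance $\bd$ dual to a $C^s$-norm. We replace $g$ by
\begin{equation}\label{gV}
g_V(x,\mu)=g(x,\mu)+\kappa\,(G*\mu)(x)+V(x),
\end{equation}
where $G$ is a Bessel kernel. For a general compactly supported $\rho_0$ we need $\kappa>0$. It may be as small as desired, and need not make the game monotone. If $\rho_0$ has a bounded density, then $\kappa=0$ is allowed. The scheme is that of \cite{MO}, except that paths must be globally optimal and particles may split among optimal paths.

For almost every small $V$ in a sufficiently large finite-dimensional space, Theorem~\ref{thm:conv} shows that \emph{every} discrete equilibrium is close to an exact one and that \emph{every} exact equilibrium is close to a discrete one, with
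\begin{equation}\label{intro-bound}
\max_{t\in[0,T]}\bd\big(m_t,m^{N,\tau}_t\big)\le C\Big(\cD(\rho_0,\rho_0^N)^{1/2}+\tau\Big)
\end{equation}
once the right-hand side is small. The value functions obey the same bound locally uniformly. The quantity $\cD$ is the worst quadrature error over convex $1$-Lipschitz functions, and its exponent $1/2$ is sharp. Every compactly supported $\rho_0$ has $N$-point approximations with $\cD\le CN^{-2/d}$. Hence the rate $N^{-1/d}+\tau$ persists for singular initial data, and also for equilibria that repel the best-response iteration.

The main tool is an exact \emph{change of environment}. The step used in \cite{MO} is a symplectic Euler step. As a consequence, a small change in the population flow, and the time discretization itself, can each be compensated by a change in the terminal cost alone. The compensation preserves all optimal initial momenta, including those at shock points (Lemma~\ref{lem:frame}). This uses the classical calculus of generating functions \cite{Ar,HLW}. Feeding back a finite-rank approximation of the compensating cost turns the response map into a contraction. The equilibrium condition then becomes a Lipschitz equation in finitely many variables, to which the area formula applies. This last step follows the pattern of Smale \cite{Sm} and, for nonsmooth equilibrium problems, Rader \cite{Ra}.

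We also prove an a posteriori bound, and show that $O(|\log\eps|)$ discrete responses locate all equilibria to within a multiple of the discretization error $\eps$ (Theorem~\ref{thm:solver}). By contrast, the sweep called Algorithm~B in \cite{MO}, whose convergence was left open there, can diverge even for displacement monotone data (Example~\ref{eg:B}).

Our results do not contain those of \cite{MO}, which need less smoothness, no perturbation and no compact support, and hold in stronger norms. Our constants depend on $V$ and are not explicit. We do not know whether $\kappa>0$ can be dispensed with for singular $\rho_0$.

\medskip
\noindent{\bf Outline.}

\medskip
Sections~\ref{sec:setting} and~\ref{sec:discrete} formulate the continuous and discrete problems, and Section~\ref{sec:main} states the results. Section~\ref{sec:dep} proves the continuous dependence estimate on which everything else rests. Section~\ref{sec:generic} treats the continuous problem, Section~\ref{sec:conv} the scheme, and Section~\ref{sec:alg} the iteration and two examples. Auxiliary proofs are in Appendix~\ref{app}.

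\section{Setting and Continuous Problem}\label{sec:setting}

\subsection*{Basic notation.}
Let $B_R$ be the closed ball of radius $R$ about the origin, and let $\cP_c$ be the set of compactly supported probability measures on $\R^d$. We write $\langle\phi,\mu\rangle=\int\phi\dd\mu$ and $\|\phi\|_{C^j}=\max_{i\le j}\sup|D^i\phi|$. Fix an integer $s\ge d+3$ and set
\[
\bd(\mu,\nu)=\sup\big\{\langle\phi,\mu-\nu\rangle:\|\phi\|_{C^s(\R^d)}\le1\big\},\qquad
\bd_T(m,m')=\max_{0\le t\le T}\bd(m_t,m'_t).
\]
On $\cP(B_R)$, mollification gives $\bd\le\cW_1\le C_R\bd^{1/s}$, where $\cW_1$ is the Wasserstein distance.

Let $G$ be the kernel with Fourier transform $(1+|\xi|^2)^{-s}$. It is even and has bounded continuous derivatives up to order $s+2$. Cutting off test functions shows that
\begin{equation}\label{coercive}
\langle G*(\mu-\nu),\mu-\nu\rangle=\|\mu-\nu\|_{H^{-s}}^2\ge c_R\,\bd(\mu,\nu)^2\qquad\text{for }\mu,\nu\in\cP(B_R).
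\end{equation}

\subsection*{Standing assumptions.}
The horizon $T>0$ is arbitrary. Let $L(x,v,\mu)=\sup_p\{p\cdot v-H(x,p,\mu)\}$. We assume the following throughout.
\begin{itemize}
\item[(A1)] For each $\mu\in\cP_c$, the functions $H(\cdot,\cdot,\mu)$ and $g(\cdot,\mu)$ are $C^\infty$, and $D^2_{pp}H\ge c_0I$ for a fixed $c_0>0$.
\item[(A2)] There are $c_1,C_1>0$ with $L\ge c_1|v|^2-C_1$ and $g\ge-C_1$. For each $R$ there is $C_R$ such that
\[
|g(x,\mu)|\le C_R,\qquad |L(x,v,\mu)|+|D_xL(x,v,\mu)|\le C_R(1+|v|^2)
\]
for all $x\in B_R$, $v\in\R^d$ and $\mu\in\cP_c$.
\item[(A3)] For each $R$ and $j$ there is $C_{R,j}$ such that, for $\mu,\nu\in\cP(B_R)$,
\[
\|H(\cdot,\cdot,\mu)-H(\cdot,\cdot,\nu)\|_{C^j(B_R\times B_R)}+\|g(\cdot,\mu)-g(\cdot,\nu)\|_{C^j(B_R)}\le C_{R,j}\,\bd(\mu,\nu).
\]
\item[(A4)] We have $\rho_0\in\cP(B_{R_0})$ and $\kappa\ge0$. Either $\kappa>0$, or $\rho_0$ has a bounded density.
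\end{itemize}
Potentials are taken from $\mathcal V=\{V:\|V\|_{C^{s+2}(\R^d)}\le2\}$. Constants hidden in $\lesssim$ depend only on the data just listed, and not on $V$ or on the discretization.

\begin{eg}
Let $\phi_1\ge0$, $\phi_2$ and $\phi_3$ be smooth and bounded together with all their derivatives. Let $U$ and $g_0$ be smooth and bounded below. The congestion model
\[
H(x,p,\mu)=\frac{|p|^2}{2\,(1+\phi_1*\mu(x))}-\phi_2*\mu(x)-U(x),\qquad g(x,\mu)=g_0(x)+\phi_3*\mu(x)
\]
satisfies (A1)--(A3). No sign, symmetry or smallness is required of $\phi_2$ and $\phi_3$.
\end{eg}

\subsection*{The continuous problem.}
A \emph{flow} is a continuous curve $m:[0,T]\to\cP(B_R)$, for some $R$. For $X\in H^1(0,T;\R^d)$ put
\[
S^{m,0}(X)=\int_0^TL(X,\dot X,m_t)\dd t.
\]
A path is \emph{optimal for $(m,0,w)$} if it minimizes $S^{m,0}(X)+w(X(T))$ among paths with the same starting point. With $Y=D_vL(X,\dot X,m_t)$, the Euler--Lagrange equations read
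\begin{equation}\label{ham}
\dot X=D_pH(X,Y,m_t),\qquad\dot Y=-D_xH(X,Y,m_t).
\end{equation}
We understand \eqref{pde}, with terminal cost \eqref{gV}, in the Lagrangian sense. A flow $m$ is an \emph{equilibrium} if $m_0=\rho_0$ and $m$ is the flow of time marginals of a probability measure concentrated on paths that are optimal for $(m,0,g_V(\cdot,m_T))$. The set of equilibria is denoted by $\cE(V)$. The value function $u^m(t,x)$ is the minimal cost on $[t,T]$ starting from $x$.

\section{The Discrete Problem}\label{sec:discrete}

\subsection*{The numerical scheme.}
Let $\tau=T/M$ and $t_i=i\tau$. Discrete paths are continuous and affine on each $[t_{i-1},t_i]$. Writing $X_i=X(t_i)$, we set
\[
S^{m,\tau}(X)=\tau\sum_{i=1}^ML\Big(X_i,\frac{X_i-X_{i-1}}\tau,m_{t_i}\Big).
\]
Optimality for $(m,\tau,w)$ and the value $u^{m,\tau}(t_i,x)$ are defined as before, within the class of discrete paths. With $Y_{i-1}=D_vL(X_i,(X_i-X_{i-1})/\tau,m_{t_i})$, an optimal path satisfies
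\begin{equation}\label{euler}
X_i=X_{i-1}+\tau D_pH(X_i,Y_{i-1},m_{t_i}),\qquad Y_i=Y_{i-1}-\tau D_xH(X_i,Y_{i-1},m_{t_i})
\end{equation}
for $1\le i\le M$, where the last equation defines $Y_M$. We write $Y(t_i)=Y_i$. The value $\tau=0$ always refers to continuous time.

Let $\rho_0^N\in\cP(B_{R_0})$ have at most $N$ atoms. The scheme is as follows: \emph{find a probability measure on discrete paths, with flow of marginals $m$ and $m_0=\rho_0^N$, that is concentrated on paths optimal for $(m,\tau,g_V(\cdot,m_T))$.} The resulting flows form the set $\cE^{N,\tau}(V)$.

The equations \eqref{euler}, with $Y_M=-D_xg_V(X_M,m_T)$, are those of \cite{MO}. When the costs are convex in $(x,v)$, they are equivalent to optimality and no atom splits.

\subsection*{An equivalent fixed-point formulation.}
Choose $\Gamma$ such that $g(\cdot,\mu)+\kappa G*\nu$ is at least $-\Gamma$ on $\R^d$ and at most $\Gamma$ on $B_{R_0+1}$, for all $\mu,\nu\in\cP_c$. A continuous function $w$ is \emph{admissible} if it obeys these two bounds with $\Gamma+4$ in place of $\Gamma$.

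\begin{lemma}[Optimal paths]\label{lem:paths}
There is $K$ with the following property. For every flow $m$, every $\tau\ge0$ and every admissible $w$, optimal paths from each $x\in B_{R_0+1}$ exist, solve \eqref{ham} or \eqref{euler}, and satisfy $|X|,|\dot X|,|Y|\le K$. If $w\in C^1$, then $Y(T)=-Dw(X(T))$. If $m$ takes values in $\cP(B_K)$, then
\begin{equation}\label{shift}
S^{m,\tau}\big(X+(1-t/T)h\big)-S^{m,\tau}(X)+Y(0)\cdot h\lesssim|h|^2\qquad\text{for }|h|\le2R_0+2.
\end{equation}
\end{lemma}

All equilibria therefore lie in the set $\cM$ of flows in $\cP(B_K)$ that are $K$-Lipschitz for $\cW_1$. This set is convex, and compact for $\bd_T$.

Let $m\in\cM$, $V\in\mathcal V$ and $\rho\in\cP(B_{R_0})$. A \emph{response} to $(m,V)$ is a probability measure on paths, with initial law $\rho$ and some terminal law $\nu$, that is concentrated on paths optimal for $(m,\tau,w)$, where
\begin{equation}\label{wf}
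w=f+\kappa G*\nu,\qquad f=g(\cdot,m_T)+V.
\end{equation}
Thus everything is frozen except the repulsive term. We write $\Psi^{\rho,\tau}(m,V)\subset\cM$ for the set of flows of responses.

\begin{lemma}[Responses]\label{lem:resp}
For fixed $\rho$ and $\tau$, the map $\Psi^{\rho,\tau}$ has nonempty convex values and a closed graph, where $\mathcal V$ carries the uniform norm.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app}. The exact equilibria are the fixed points of $\Psi^{\rho_0,0}(\cdot,V)$, and the discrete ones are the fixed points of $\Psi^{\rho_0^N,\tau}(\cdot,V)$. Both exist by the Kakutani--Fan--Glicksberg theorem. Proposition~\ref{prop:dep} will show that $\Psi:=\Psi^{\rho_0,0}$ is single-valued.

\section{Main results}\label{sec:main}

Fix smooth functions $\psi_1,\psi_2,\dots$, each bounded together with all its derivatives, whose span is dense in $C^s(B_R)$ for every $R$. Sines and cosines with rational frequencies are an example. For $a\in\R^n$ let
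\[
V_a=\sum_{j=1}^na_j\psi_j,\qquad\mathcal A_n=\{a\in\R^n:\|V_a\|_{C^{s+2}(\R^d)}<1\}.
\]
In Section~\ref{sec:generic} we construct an integer $n_0$ and Lebesgue null sets $Z_n\subset\R^n$, $n\ge n_0$, for which the results below hold. They depend on the data in (A1)--(A4) and on $(\psi_j)$, but not on the discretization. We call $V$ \emph{regular} if $V=V_a$ with $n\ge n_0$ and $a\in\mathcal A_n\setminus Z_n$. In this section, constants may depend on $V$, and $\dist$ refers to $\bd_T$.

\begin{theorem}[Residual bound for the continuous problem]\label{thm:cont}
Assume (A1)--(A4) and let $V$ be regular. Then $\cE(V)$ is finite, and
\begin{equation}\label{resid}
\dist(m,\cE(V))\le C\,\bd_T\big(m,\Psi(m,V)\big)\qquad\text{for all }m\in\cM.
\end{equation}
\end{theorem}

We measure the discretization by
\[
\eps=\cD(\rho_0,\rho_0^N)^{1/2}+\tau,\qquad
\cD(\rho,\rho')=\sup\big\{|\langle\phi,\rho-\rho'\rangle|:\phi\text{ convex and $1$-Lipschitz on }B_{R_0}\big\}.
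\]
Note that $\cD\le\cW_1$. The following is our main theorem.

\begin{theorem}[Existence and convergence of numerical approximations]\label{thm:conv}
Assume (A1)--(A4) and let $V$ be regular. There are $C,\eps_0>0$ such that the following holds whenever $\eps\le\eps_0$.
\begin{itemize}
\item[(i)] For every $m'\in\cE^{N,\tau}(V)$ there is $m\in\cE(V)$ with $\bd_T(m,m')\le C\eps$.
\item[(ii)] For every $m\in\cE(V)$ there is $m'\in\cE^{N,\tau}(V)$ with $\bd_T(m,m')\le C\eps$.
\item[(iii)] The pairs in (i) and (ii) satisfy, for every $R$,
\[
\max_{0\le i\le M}\ \max_{x\in B_R}|u^m(t_i,x)-u^{m',\tau}(t_i,x)|\le C_R\,\eps.
\]
If $\rho_0$ has a bounded density, they also satisfy $\max_t\cW_1(m_t,m'_t)\le C'\eps$.
\end{itemize}
\end{theorem}

To express the bound in terms of $N$, we need quadratures for convex functions.

\begin{proposition}[Placement of the particles]\label{prop:quad}
Let $\rho_0\in\cP(B_{R_0})$.
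\begin{itemize}
\item[(i)] For every $N$ there is $\rho_0^N\in\cP(B_{R_0})$ with at most $N$ atoms and $\cD(\rho_0,\rho_0^N)\le C(d,R_0)N^{-2/d}$.
\item[(ii)] Suppose that $\rho_0$ has a bounded density. Let $\rho_0^N$ be obtained by moving the mass of each cube of a grid of side $h\le1$ to its $\rho_0$-barycentre. Then $\cD(\rho_0,\rho_0^N)\le C(d,R_0)\|\rho_0\|_{L^\infty}h^2$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app}. Part (i) is an existence statement, whereas (ii) is explicit.

\begin{corollary}[Rate of convergence]
Assume (A1)--(A4) and let $V$ be regular. Choose $\rho_0^N$ as in Proposition~\ref{prop:quad}(i) or, for a bounded density, as in (ii) with $h$ comparable to $N^{-1/d}$. For large $N$ and small $\tau$, all the errors in Theorem~\ref{thm:conv} are $O(N^{-1/d}+\tau)$.
\end{corollary}

Finally, let $\widehat\Psi(m,V)\in\Psi^{\rho_0^N,\tau}(m,V)$ be any selection, and let $\eta(m)=\bd_T(m,\widehat\Psi(m,V))$.

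\begin{theorem}[A posteriori bound and iteration]\label{thm:solver}
Assume (A1)--(A4) and let $V$ be regular. Then, for all $m\in\cM$,
\begin{equation}\label{apost}
\dist(m,\cE(V))\le C(\eta(m)+\eps),\qquad\eta(m)\le C\big(\dist(m,\cE(V))+\eps\big).
\end{equation}
Moreover, there are a finite set $\mathcal G\subset C_c^\infty(\R^d)$, an integer $\ell$ and $r_0>0$, all independent of the discretization, with the following property. If $\eps\le\eta(m)\le r_0$, then for some $\phi_1,\dots,\phi_\ell\in\mathcal G$ the flows
\begin{equation}\label{tilt}
m^0=m,\qquad m^j=\widehat\Psi\big(m^{j-1},V+\eta(m)\phi_j\big)\quad(1\le j\le\ell)
\end{equation}
satisfy $\eta(m^\ell)\le\frac12\eta(m)+C\eps$. Consequently, for small $\eps$, all equilibria can be located to within $C\eps$ using $O(|\log\eps|)$ evaluations of $\widehat\Psi$.
\end{theorem}

This counts responses and not arithmetic operations. The set $\mathcal G$ may be very large, and we make no claim of practical efficiency.

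\section{Continuous dependence of responses}\label{sec:dep}

Put $B=B_{K+3}$ and $\|\cdot\|_j=\|\cdot\|_{C^j(B)}$. An \emph{environment} is a pair $e=(m,\tau)$ with $m\in\cM$. We call $(w,\nu)$ an \emph{optimal pair for $(e,\rho)$} if $w$ is admissible and $\nu$ is the terminal law of a probability measure that has initial law $\rho$ and is concentrated on paths optimal for $(e,w)$. Throughout this section, $\rho\in\cP(B_{R_0})$ and $\cD=\cD(\rho_0,\rho)$.

\subsection{A fixed environment}

\begin{lemma}\label{lem:static}
Let $e=(m,0)$. Let $(w,\nu)$ and $(w',\nu')$ be optimal pairs for $(e,\rho_0)$ and $(e,\rho)$ respectively, with $w,w'\in C^s$ and $w'\pm1$ admissible. Put $f=w-\kappa G*\nu$ and $f'=w'-\kappa G*\nu'$. Then
\[
\bd(\nu,\nu')+\|w-w'\|_1\lesssim\|f-f'\|_s+\cD^{1/2}.
\]
If $\rho_0$ has a bounded density, then $\bd$ can be replaced by $\cW_1$.
\end{lemma}

\begin{proof}
For admissible $w$, let $u_w$ be the value at time $0$. By \eqref{shift}, for a fixed $C$ the function $C|x|^2-u_w$ is convex and uniformly Lipschitz on $B_{R_0+1}$. Hence $|\langle u_w,\rho_0-\rho\rangle|\lesssim\cD$. Using the optimal paths of each problem as competitors in the other gives
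\[
\langle u_{w'}-u_w,\rho_0\rangle\le\langle w'-w,\nu\rangle,\qquad\langle u_w-u_{w'},\rho\rangle\le\langle w-w',\nu'\rangle.
\]
Adding these, we obtain
\begin{equation}\label{mono}
\langle w-w',\nu-\nu'\rangle\lesssim\cD.
\end{equation}
This inequality does not use the smoothness of $w$ or $w'$.

If $\kappa>0$, then \eqref{mono} and \eqref{coercive} give $\bd(\nu,\nu')^2\lesssim\|f-f'\|_s\,\bd(\nu,\nu')+\cD$. Since $\|G*(\nu-\nu')\|_1\lesssim\bd(\nu,\nu')$, the first claim follows in this case.

Now let $\rho_0$ have a bounded density. All remaining claims follow from
\begin{equation}\label{W1}
\cW_1(\nu,\nu')\lesssim\|w-w'\|_1+\cD^{1/2}.
\end{equation}
Like the stability estimates for optimal transport in \cite{CDM}, the proof relies on the $BV$ bound for gradients of convex functions.

Let $w_1,w_2$ be admissible, with $w_1-w_2$ being $\beta$-Lipschitz on $B_K$ for some $\beta>0$. Write $u_j=u_{w_j}$. At almost every $x$, both $u_j$ are differentiable. There, by \eqref{shift}, the optimal path $X^j$ has initial momentum $p_j=-Du_j(x)$, and so is unique. The endpoints $y_j$ satisfy $|y_1-y_2|\lesssim|p_1-p_2|$ by Gr\"onwall's lemma. Optimality of $X^2$ gives
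\[
S^{m,0}(X^2)+w_1(y_2)\le u_1(x)+\beta|y_1-y_2|.
\]
Shifting $X^2$ as in \eqref{shift} produces a competitor for $u_1(x+h)$. Therefore
\[
(p_2-p_1)\cdot h\le\big[u_1(x)+Du_1(x)\cdot h-u_1(x+h)\big]+C\beta|p_1-p_2|+C|h|^2.
\]
Since $Du_1$ is bounded in $BV(B_{R_0+1/2})$, the bracket has $L^1(B_{R_0})$-norm at most $C|h|^2$ for $|h|\le1/2$. Let $h$ run over $\pm r$ times the coordinate vectors. Then
\[
r\|p_1-p_2\|_{L^1(B_{R_0})}\le Cr^2+C\beta\|p_1-p_2\|_{L^1(B_{R_0})}.
\]
The choice $r=2C\beta$ gives $\int|y_1-y_2|\dd\rho_0\lesssim\beta$. If $2C\beta>1/2$, this bound is trivial.

Let $\phi$ be $1$-Lipschitz with $|\phi|\le K$, and let $0<\theta\le1/K$. Let $(w'+\theta\phi,\nu_\theta)$ be the optimal pair for $(e,\rho_0)$. By \eqref{mono}, $\theta\langle\phi,\nu_\theta-\nu'\rangle\lesssim\cD$. By the previous paragraph, $\cW_1(\nu,\nu_\theta)\lesssim\|w-w'\|_1+\theta$. Hence
\[
\langle\phi,\nu-\nu'\rangle\lesssim\|w-w'\|_1+\theta+\cD/\theta.
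\]
Since $\cD\le2R_0$, optimizing in $\theta$ proves \eqref{W1}.
\end{proof}

\subsection{Change of environment}

Choose a smooth cutoff $\chi(x,p)$ that equals $1$ on $B_{K+2}\times B_{K+2}$ and is supported in the interior of $B\times B$. Put $\widehat H=\chi H$. Given an environment $e$ with $\tau$ small and $z=(x,p)\in\R^{2d}$, let $(X^e_t(z),Y^e_t(z))$ solve \eqref{ham} or \eqref{euler} for $\widehat H$, starting from $z$. In the discrete case we interpolate affinely, and each step is uniquely solvable in both directions by the contraction principle. Let $\Phi^e=(X_T^e,Y_T^e)$, and define the action by
\[
A^e(z)=\int_0^T\big(Y\cdot\dot X-\widehat H\big)\dd t\qquad\text{or}\qquad
A^e(z)=\sum_{i=1}^M\Big(Y_{i-1}\cdot(X_i-X_{i-1})-\tau\widehat H(X_i,Y_{i-1},m_{t_i})\Big).
\]
For trajectories that stay in $B_{K+1}\times B_{K+1}$, this equals $S^{m,\tau}(X^e(z))$. By \eqref{euler}, the differential of the $i$th summand is $Y_i\cdot\mathrm dX_i-Y_{i-1}\cdot\mathrm dX_{i-1}$. Thus, exactly as in continuous time,
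\begin{equation}\label{exact}
\mathrm dA^e=Y^e_T\cdot\mathrm dX^e_T-p\cdot\mathrm dx.
\end{equation}

The maps $\Phi^e-\id$, $(\Phi^e)^{-1}-\id$ and $A^e$ vanish outside $B\times B$ and are bounded in every $C^j$, uniformly in $e$. By (A3), $t\mapsto\widehat H(\cdot,\cdot,m_t)$ is Lipschitz with values in every $C^j$. For $e=(m,\tau)$ and $e'=(m',\tau')$, put
\[
\delta=\bd_T(m,m')+\tau+\tau'.
\]
Gr\"onwall's lemma and the usual first-order error estimate for one-step methods, applied to the equations and their derivatives in $z$, give
\begin{gather}
\max_t\|(X_t^e,Y_t^e)-(X_t^{e'},Y_t^{e'})\|_{C^j}+\|A^e-A^{e'}\|_{C^j}\le C_j\delta,\label{flows}\\
|X_t^e(z)-X_t^{e'}(z)|\le C_0\int_0^t\bd(m_r,m_r')\dd r+C_0(\tau+\tau').\label{volterra}
\end{gather}

For $w\in C^1(\R^d)$ define the \emph{front}
\[
\mathscr F(e,w)=\big\{(z,\,A^e(z)+w(y)):\ y\in\R^d,\ \Phi^e(z)=(y,-Dw(y))\big\}\subset\R^{2d}\times\R.
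\]
It lists the initial data and total costs of all trajectories that satisfy the terminal condition. For a given $e$, the front determines $w$.

\begin{lemma}[Change of environment]\label{lem:frame}
For each $\Lambda>0$ there are $\delta_0,C>0$ with the following property. Suppose that $\delta\le\delta_0$, $w\in C^{s+2}(\R^d)$ and $\|w\|_{s+2}\le\Lambda$. Then there is a unique $\widetilde w$ with $\mathscr F(e',\widetilde w)=\mathscr F(e,w)$. For $\nu\in\cP(B)$ put
\[
\sigma(y)=X_T^{e'}\big((\Phi^e)^{-1}(y,-Dw(y))\big),\qquad\widetilde\nu=\sigma_\#\nu,\qquad
\Delta(w,\nu)=\widetilde w-w-\kappa G*(\widetilde\nu-\nu).
\]
\begin{itemize}
\item[(i)] We have $\widetilde w=w$ outside $B$, $\|\widetilde w\|_{s+2}\le C$, and $\|\widetilde w-w\|_{s+1}+\|\Delta(w,\nu)\|_{s+1}\le C\delta$.
\item[(ii)] If $w$ and $\widetilde w$ are admissible, then the problems $(e,w)$ and $(e',\widetilde w)$ have the same value and the same optimal initial momenta at every $x\in B_{R_0}$. In particular, if $(w,\nu)$ is an optimal pair for $(e,\rho)$, then $(\widetilde w,\widetilde\nu)$ is an optimal pair for $(e',\rho)$.
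\item[(iii)] If $(\bar w,\bar\nu)$ satisfies the same hypotheses as $(w,\nu)$, then
\[
\|\Delta(w,\nu)-\Delta(\bar w,\bar\nu)\|_0\le C\delta\big(\delta+\|w-\bar w\|_1+\cW_1(\nu,\bar\nu)\big).
\]
\end{itemize}
\end{lemma}

We call $(\widetilde w,\widetilde\nu)$ the \emph{transport} of $(w,\nu)$ from $e$ to $e'$. Transport preserves the front and the law of $z$. Hence transporting from $e$ to $e'$ and then to $e''$ is the same as transporting from $e$ to $e''$.

\begin{proof}
Write $\Phi^{e'}\circ(\Phi^e)^{-1}=\id+(\xi,\zeta)$ and $\alpha=(A^e-A^{e'})\circ(\Phi^e)^{-1}$. By \eqref{flows}, the functions $\xi,\zeta,\alpha$ are $O(\delta)$ in every $C^j$, and they vanish outside $B\times B$. A subscript $w$ will mean evaluation at $(y,-Dw(y))$. Then $\xi_w,\zeta_w,\alpha_w$ are $O(\delta)$ in $C^{s+1}$. For small $\delta$, the map $\sigma=\id+\xi_w$ is therefore a diffeomorphism, equal to the identity outside $B$, with inverse bounded in $C^{s+1}(B)$. Define $\widetilde w$ by
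\[
\widetilde w\circ\sigma=w+\alpha_w.
\]
Let $z=(x,p)=(\Phi^e)^{-1}(y,-Dw(y))$ and $q=-Dw+\zeta_w$, so that $\Phi^{e'}(z)=(\sigma(y),q(y))$. By \eqref{exact},
\[
\mathrm d\big(A^e(z)+w(y)\big)=-p\cdot\mathrm dx,\qquad\mathrm d\big(A^{e'}(z)\big)=q\cdot\mathrm d\sigma-p\cdot\mathrm dx.
\]
Subtracting gives $\mathrm d(\widetilde w\circ\sigma)=-q\cdot\mathrm d\sigma$, that is, $D\widetilde w=-q\circ\sigma^{-1}$. Hence the two fronts coincide, and $\|\widetilde w\|_{s+2}\le C$.

(i) We have
\begin{equation}\label{incr}
(\widetilde w-w)(\sigma(y))=\alpha_w(y)-\int_0^1Dw\big(y+\theta\xi_w(y)\big)\cdot\xi_w(y)\dd\theta,
\end{equation}
which is $O(\delta)$ in $C^{s+1}$. Moreover $\|G*(\widetilde\nu-\nu)\|_{s+1}\le C\|G\|_{C^{s+2}}\|\xi_w\|_0\le C\delta$.

(ii) An optimal trajectory for $(e,w)$ stays in $B_K\times B_K$, so its initial datum $z$ and its cost form a point of $\mathscr F(e,w)$. By \eqref{flows}, the $e'$-trajectory from $z$ stays in $B_{K+1}\times B_{K+1}$. Since the fronts coincide, it is a competitor of the same cost for $(e',\widetilde w)$. The same argument applies with the two problems exchanged. Hence the values agree and these competitors are optimal. Their endpoints are related by $\sigma$.

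(iii) Since $\widetilde w-w$ is $C\delta$-Lipschitz and $|\xi_w|\le C\delta$, formula \eqref{incr} gives
\[
\widetilde w-w=\alpha_w-Dw\cdot\xi_w+O(\delta^2)
\]
uniformly. The main term changes by at most $C\delta\|w-\bar w\|_1$ when $w$ is replaced by $\bar w$. Next,
\[
G*(\widetilde\nu-\nu)(x)=\int\big[G(x-y-\xi_w(y))-G(x-y)\big]\dd\nu(y).
\]
The integrand is $C\delta$-Lipschitz in $y$, and it also changes by at most $C\delta\|w-\bar w\|_1$. This proves (iii).
\end{proof}

\subsection{The continuous dependence bound}

With $C_0$ from \eqref{volterra}, let $\lambda=4C_0$ and
\[
\bd_\lambda(m,m')=\max_te^{-\lambda t}\,\bd(m_t,m_t').
\]
This distance is equivalent to $\bd_T$ and is induced by a norm.

\begin{proposition}\label{prop:dep}
Let $\hat m\in\Psi^{\rho_0,0}(m,V)$ and $\hat m'\in\Psi^{\rho,\tau}(m',V')$, with associated $(w,\nu,f)$ and $(w',\nu',f')$ as in \eqref{wf}. There are $\delta_*,C_*>0$, independent of $V,V'\in\mathcal V$, such that if $\bd_T(m,m')+\tau\le\delta_*$, then
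\begin{equation}\label{key}
\bd_\lambda(\hat m,\hat m')\le\tfrac14\bd_\lambda(m,m')+C_*\Big(\|f-f'-\Delta(w',\nu')\|_s+\cD^{1/2}+\tau\Big).
\end{equation}
Here $\Delta$ refers to the transport from $(m',\tau)$ to $(m,0)$. With no smallness condition, we have
\begin{equation}\label{lip}
\bd_T(\hat m,\hat m')+\|w-w'\|_1\lesssim\bd_T(m,m')+\|V-V'\|_s+\cD^{1/2}+\tau.
\end{equation}
If $\rho_0$ has a bounded density, then \eqref{lip} also bounds $\max_t\cW_1(\hat m_t,\hat m_t')$.
\end{proposition}

\begin{proof}
The functions $w$ and $w'$ are bounded in $C^{s+2}(B)$ by a fixed constant. Let $e=(m,0)$, and let $(\widetilde w,\widetilde\nu)$ be the transport of $(w',\nu')$ to $e$. For small $\delta_*$ we have $|\widetilde w-w'|\le1$, so $\widetilde w\pm1$ are admissible. Thus $(\widetilde w,\widetilde\nu)$ is an optimal pair for $(e,\rho)$, and $\widetilde w-\kappa G*\widetilde\nu=f'+\Delta(w',\nu')$. Lemma~\ref{lem:static} gives
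\begin{equation}\label{mid}
\bd(\nu,\widetilde\nu)+\|w-\widetilde w\|_1\lesssim\|f-f'-\Delta(w',\nu')\|_s+\cD^{1/2}.
\end{equation}

An optimal path is determined by its endpoint. Precisely, $\hat m_t$ is the image of $\nu$ under
\begin{equation}\label{back}
y\longmapsto X_t^e\big((\Phi^e)^{-1}(y,-Dw(y))\big).
\end{equation}
Define $\widetilde m_t$ in the same way from $(\widetilde w,\widetilde\nu)$. The map \eqref{back} is bounded in $C^s(B)$, and its values depend in a Lipschitz way on $Dw(y)$. Composing it with test functions shows that $\bd_T(\hat m,\widetilde m)$ is at most a constant times the left-hand side of \eqref{mid}.

The flows $\widetilde m$ and $\hat m'$ are generated by the same law of $z$, in the environments $(m,0)$ and $(m',\tau)$. By \eqref{volterra},
\[
\bd(\widetilde m_t,\hat m_t')\le\cW_1(\widetilde m_t,\hat m_t')\le\tfrac14e^{\lambda t}\,\bd_\lambda(m,m')+C_0\tau.
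\]
This proves \eqref{key}. Estimate \eqref{lip} follows from \eqref{key}, \eqref{mid}, Lemma~\ref{lem:frame}(i) and (A3). It is trivial when the smallness condition fails, because its left-hand side is bounded. For a bounded density, use $\cW_1$ in \eqref{mid} and Lipschitz test functions in \eqref{back}.
\end{proof}

In particular $\Psi$ is single-valued and Lipschitz, and the scheme is consistent:
\begin{equation}\label{cons}
\bd_T\big(\Psi(m,V),\hat m'\big)\le C_{\rm c}\,\eps\qquad\text{for all }m\in\cM,\ V\in\mathcal V,\ \hat m'\in\Psi^{\rho_0^N,\tau}(m,V).
\end{equation}

\section{The continuous problem for almost every potential}\label{sec:generic}

\subsection{Reduction to finite dimensions}

Let $a_*\in\mathcal A_n$ and $m_*\in\cE(V_{a_*})$, with optimal pair $(w_*,\nu_*)$. For $m$ near $m_*$, let $(w_m,\nu_m)$ be the transport of this pair from $(m_*,0)$ to $(m,0)$, and set
\begin{equation}\label{Wdef}
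W(m)=w_m-\kappa G*\nu_m-g(\cdot,m_T)-V_{a_*}.
\end{equation}
Adding $W(m)$ to the terminal cost makes players who face $m$ choose the same initial momenta as in the equilibrium $m_*$. We have $W(m_*)=0$. Since transports compose,
\begin{equation}\label{cocycle}
W(m)-W(m')=\Delta(w_{m'},\nu_{m'})-g(\cdot,m_T)+g(\cdot,m'_T),
\end{equation}
where $\Delta$ refers to the transport from $(m',0)$ to $(m,0)$. The functions $w_{m'}$ are uniformly bounded in $C^{s+2}(B)$. Hence Lemma~\ref{lem:frame}(i) and (A3) give, near $m_*$,
\begin{equation}\label{Wlip}
\|W(m)-W(m')\|_{s+1}\le C_W\,\bd_\lambda(m,m'),
\end{equation}
with $C_W$ independent of $n$, $a_*$ and $m_*$.

We now choose $n_0$ so that, for every $n\ge n_0$, there is a bounded linear map $\Pi:C^{s+1}(B)\to\R^n$ with
\begin{equation}\label{Pi}
\|h-V_{\Pi h}\|_s\le\frac1{8C_*C_W}\|h\|_{s+1}\qquad\text{for all }h\in C^{s+1}(B).
\end{equation}
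This is possible because the inclusion $C^{s+1}(B)\subset C^s(B)$ is a norm limit of finite-rank operators: extend, mollify, and replace the convolution by a Riemann sum. The finitely many functions that span the range can then be approximated by combinations of the $\psi_j$.

Fix $n\ge n_0$. From now on, constants $C$ may depend on $n$ and on the reference equilibrium. Put
\[
P(m)=\Pi W(m),\qquad F(b,m)=\Psi\big(m,V_{b+P(m)}\big).
\]
The map $P$ is Lipschitz, and $F(a_*,m_*)=m_*$.

\begin{lemma}[Contraction]\label{lem:contr}
There are $r>0$ and an open ball $U\subset\R^n$ centred at $a_*$ such that, with $\mathcal N=\{m\in\cM:\bd_\lambda(m,m_*)\le r\}$, the following holds on $U\times\mathcal N$. We have $b+P(m)\in\mathcal A_n$ and $F(b,m)\in\mathcal N$, and
\begin{equation}\label{contr}
\bd_\lambda\big(F(b,m),F(b',m')\big)\le\tfrac12\bd_\lambda(m,m')+C|b-b'|.
\end{equation}
\end{lemma}

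\begin{proof}
Apply \eqref{key} with $\rho=\rho_0$ and $\tau=0$. Let $h=W(m)-W(m')$. By \eqref{cocycle},
\[
f-f'-\Delta(w',\nu')=V_{b-b'}+\big(V_{\Pi h}-h\big)+E,\qquad E=\Delta(w_{m'},\nu_{m'})-\Delta(w',\nu').
\]
By \eqref{Wlip} and \eqref{Pi}, we have $C_*\|V_{\Pi h}-h\|_s\le\frac18\bd_\lambda(m,m')$.

As $(b',m')\to(a_*,m_*)$, both $(w',\nu')$ and $(w_{m'},\nu_{m'})$ tend to $(w_*,\nu_*)$ in $C^1(B)$ and $\cW_1$. This follows from \eqref{lip} for the first pair, and from Lemma~\ref{lem:frame}(i) and \eqref{flows} for the second. Parts (i) and (iii) of Lemma~\ref{lem:frame} therefore give
\[
\|E\|_{s+1}\le C\,\bd_\lambda(m,m'),\qquad\|E\|_0\le o(1)\,\bd_\lambda(m,m'),
\]
where $o(1)\to0$ as the neighbourhood of $(a_*,m_*)$ shrinks. For every $\theta>0$ we have the interpolation inequality $\|E\|_s\le\theta\|E\|_{s+1}+C_\theta\|E\|_0$. Hence $C_*\|E\|_s\le\frac18\bd_\lambda(m,m')$ on a small enough neighbourhood, which proves \eqref{contr}.

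Choose $r$ and $U$ within this neighbourhood and so that $b+P(m)\in\mathcal A_n$. Finally, shrink $U$ until $C|b-a_*|\le r/2$ on $U$. Then $F(b,\cdot)$ maps $\mathcal N$ into itself.
\end{proof}

By Banach's theorem, $F(b,\cdot)$ has a unique fixed point $\mathsf m(b)\in\mathcal N$, and $\mathsf m$ is Lipschitz on $U$. So is the map
\[
\mathsf a:U\to\R^n,\qquad\mathsf a(b)=b+P(\mathsf m(b)).
\]
The set
\[
\mathcal O=\{(a,m)\in\mathcal A_n\times\cM:\bd_\lambda(m,m_*)<r,\ a-P(m)\in U\}
\]
is an open neighbourhood of $(a_*,m_*)$. If $(a,m)\in\mathcal O$ and $m\in\cE(V_a)$, then $b=a-P(m)$ satisfies $m=\mathsf m(b)$ and $a=\mathsf a(b)$.

\subsection{The null set and the proof of Theorem \ref{thm:cont}}

The pairs $(a,m)$ with $a\in\mathcal A_n$ and $m\in\cE(V_a)$ form a separable metric space. It is therefore covered by countably many of the sets $\mathcal O$. For each of them, consider the points $b\in U$ at which $\mathsf a$ is not differentiable or $\det D\mathsf a(b)=0$. Their image under $\mathsf a$ is Lebesgue null, by Rademacher's theorem and the area formula \cite[Chapter~3]{EG}. We define $Z_n$ to be the union of these countably many images.

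Let $V=V_a$ be regular and let $\bar m\in\cE(V)$. Choose a set $\mathcal O$ of the cover that contains $(a,\bar m)$, and put $\bar b=a-P(\bar m)$. Then $\mathsf m(\bar b)=\bar m$ and $\mathsf a(\bar b)=a\notin Z_n$. Hence $J=D\mathsf a(\bar b)$ exists and is invertible, so that
\begin{equation}\label{newton}
\big|b-\bar b-J^{-1}(\mathsf a(b)-a)\big|\le\tfrac12|b-\bar b|\qquad\text{for $b$ near }\bar b.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
Let $m$ be close to $\bar m$. Put $b=a-P(m)$ and $\varrho=\bd_\lambda(m,\Psi(m,V))$. Since $F(b,m)=\Psi(m,V)$, estimate \eqref{contr} gives $\bd_\lambda(m,\mathsf m(b))\le2\varrho$. Consequently
\[
|\mathsf a(b)-a|=|P(\mathsf m(b))-P(m)|\le C\varrho.
\]
By \eqref{newton}, $|b-\bar b|\le C\varrho$. Therefore
\[
\bd_\lambda(m,\bar m)\le2\varrho+\bd_\lambda(\mathsf m(b),\mathsf m(\bar b))\le C\varrho.
\]
In particular every equilibrium is isolated, and so the compact set $\cE(V)$ is finite. We have proved \eqref{resid} on an open neighbourhood of $\cE(V)$. On its compact complement, the continuous function $\bd_T(m,\Psi(m,V))$ has a positive lower bound, so \eqref{resid} holds there as well.
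\end{proof}

\section{Existence and convergence of the numerical approximations}\label{sec:conv}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
(i) If $m'\in\cE^{N,\tau}(V)$, then $\bd_T(m',\Psi(m',V))\le C_{\rm c}\eps$ by \eqref{cons}. Now apply \eqref{resid}.

(ii) Fix $\bar m\in\cE(V)$ and use the notation of \eqref{newton}. Let $r_2=2C_{\rm c}\eps$ and $r_1=C'\eps$, where $C'$ is chosen below. For $|b-\bar b|\le r_1$ and $m\in\cM$, define the radial retraction
\[
\check m=\mathsf m(b)+\min\Big\{1,\frac{r_2}{\bd_\lambda(m,\mathsf m(b))}\Big\}\big(m-\mathsf m(b)\big)\in\cM.
\]
It depends continuously on $(b,m)$. For small $\eps$ we have $(b,\check m)\in U\times\mathcal N$. Associate with $(b,m)$ all pairs $(b^+,m^+)$ such that
\[
b^+=b-J^{-1}\big(b+P(\check m)-a\big),\qquad m^+\in\Psi^{\rho_0^N,\tau}\big(\check m,V_{b+P(\check m)}\big).
\]
Since $|b+P(\check m)-\mathsf a(b)|\le Cr_2$, inequality \eqref{newton} gives $|b^+-\bar b|\le r_1/2+Cr_2$. This is at most $r_1$ if $C'$ is large. By \eqref{contr} and \eqref{cons},
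\begin{equation}\label{tube}
\bd_\lambda(m^+,\mathsf m(b))\le\tfrac12r_2+C_{\rm c}\eps=r_2.
\end{equation}

We have thus defined a set-valued map of the compact convex set $\{|b-\bar b|\le r_1\}\times\cM$ into itself. By Lemma~\ref{lem:resp}, it has nonempty convex values and a closed graph, and hence a fixed point $(b,m)$. At this point \eqref{tube} gives $\check m=m$, and $b^+=b$ gives $b+P(m)=a$. So $m\in\cE^{N,\tau}(V)$, and $\bd_\lambda(m,\bar m)\le r_2+Cr_1\le C\eps$.

(iii) The $\cW_1$ bound follows from the last assertion of Proposition~\ref{prop:dep}, with $\hat m=m$ and $\hat m'=m'$.

For the values, consider optimal paths on $[t_i,T]$ starting in $B_R$. As in the proof of Lemma~\ref{lem:paths}, their positions and the total variation of their momenta are bounded in terms of $R$. The terminal momentum is $-D_xg_V$, so the momenta and the speeds are also bounded, uniformly in $i$ and $\tau$.

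On bounded sets, $L$ and $g_V$ are Lipschitz in all variables. Hence, on piecewise affine paths with these bounds, the two total costs differ by at most $C_R(\bd_T(m,m')+\tau)$. Using the discrete minimizer as a continuous competitor gives $u^m\le u^{m',\tau}+C_R\eps$. By \eqref{ham}, a continuous minimizer has Lipschitz velocity, so its nodal interpolant is within $C_R\tau$ of it in $W^{1,\infty}$. Using this interpolant as a discrete competitor gives the reverse inequality.
\end{proof}

\begin{remark}[Number of paths]
We do not bound the number of branches into which an atom may split. However, $2N$ of the paths suffice to represent a discrete equilibrium up to $O(N^{-1/d})$ in $\cW_1$. Indeed, divide $B_K$ into at most $N$ cells of diameter $O(N^{-1/d})$. By Carath\'eodory's theorem, $2N$ suitably weighted paths reproduce the masses of the initial atoms and of the terminal cells. For small $\tau$, the paths are uniformly Lipschitz functions of their endpoints, as in \eqref{back}.
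\end{remark}

\section{Algorithms and examples}\label{sec:alg}

\subsection{Approximating the discrete problem}

\begin{proof}[Proof of Theorem \ref{thm:solver}]
The first bound in \eqref{apost} follows from \eqref{resid} and \eqref{cons}. The second follows from \eqref{lip}.

Suppose that $\eps\le\eta:=\eta(m)\le r_0$, and let $\bar m$ be the equilibrium nearest to $m$. By \eqref{apost}, $\bd_\lambda(m,\bar m)\le C_2\eta$ for a constant $C_2$, which we take to be at least $2(C_{\rm c}+1)$. Define $W$ by \eqref{Wdef}, with $\bar m$ as the reference equilibrium.

Let $0<\theta\le1$. By the Arzel\`a--Ascoli theorem, we may take $\mathcal G\subset C_c^\infty$ to be a finite $(\theta/C_*)$-net, for the norm $\|\cdot\|_s$, of the set $\{\|h\|_{s+1}\le C_WC_2\}$. If $\bd_\lambda(m^{j-1},\bar m)\le C_2\eta$, then by \eqref{Wlip} some $\phi_j\in\mathcal G$ satisfies
\[
C_*\|\eta\phi_j-W(m^{j-1})\|_s\le\theta\eta.
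\]
Compare $\Psi(m^{j-1},V+\eta\phi_j)$ with $\Psi(\bar m,V)=\bar m$ by means of \eqref{key}. The function inside the norm there is exactly $\eta\phi_j-W(m^{j-1})$. Together with \eqref{cons}, this gives
\[
\bd_\lambda(m^j,\bar m)\le\tfrac14\bd_\lambda(m^{j-1},\bar m)+\theta\eta+C_{\rm c}\eps\le C_2\eta.
\]
By induction, $\bd_\lambda(m^\ell,\bar m)\le(4^{-\ell}C_2+2\theta)\eta+2C_{\rm c}\eps$. For $\ell$ large and $\theta$ small, \eqref{apost} yields $\eta(m^\ell)\le\frac12\eta+C\eps$. We then take $r_0$ so small that $V+\eta\phi\in\mathcal V$ for all $\phi\in\mathcal G$ and all the local estimates above apply.

Repeat this step, each time keeping the candidate \eqref{tilt} with the smallest residual. The residual decreases by a factor $3/4$ until it is $O(\eps)$. By \eqref{lip}, all candidates lie within $C\eta$ of $\bar m$, so for small $r_0$ the nearest equilibrium never changes. To reach every equilibrium, start from those points of a fixed, sufficiently fine, finite net of $\cM$ at which the residual is at most $r_0$.
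\end{proof}

The next example shows that the local Picard sweep of \cite{MO} cannot replace such an iteration.

\begin{eg}[Divergence of Algorithm B of \cite{MO}]\label{eg:B}
Identify $\R^2$ with $\mathbb C$. Take $T=1$, $\rho_0=\delta_0$, $H=|p|^2/2$ and
\[
g(x,\mu)=\tfrac12(\operatorname{Re}c)|x|^2+(\operatorname{Im}c)\;x\cdot\int y^\perp\dd\mu(y),\qquad\operatorname{Re}c>0.
\]
These data satisfy the hypotheses of \cite{MO}. They are displacement monotone because $y\mapsto y^\perp$ is skew. The unique discrete solution is $X=0$. When its local problems are solved exactly, Algorithm~B reads
\[
X_l^{j+1}=X_{l-1}^j-\tau cX_M^{j+1}\quad(1\le l\le M),\qquad X^j_0=0.
\]
Substituting $X_l^j=e^{j\omega\tau}x_l$ shows that $e^{\omega\tau}$ is an eigenvalue of one sweep whenever
\[
1+c\,\tau\sum_{l=0}^{M-1}e^{-l\omega\tau}=0.
\]
As $\tau\to0$, the left-hand side converges locally uniformly to $1+c(1-e^{-\omega})/\omega$. At $\omega=3\pi\mathrm i/2$ we have $-\omega/(1-e^{-\omega})=\frac{3\pi}4(1-\mathrm i)$. We can therefore choose a nearby $\omega_0$ with $\operatorname{Re}\omega_0>0$ such that $c:=-\omega_0/(1-e^{-\omega_0})$ has positive real part. By Hurwitz's theorem, for \emph{all} sufficiently small $\tau$ the sweep has an eigenvalue of modulus greater than $1$. It then diverges for every initial guess outside a proper subspace.
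\end{eg}

\subsection{Sharpness of the spatial term}

\begin{eg}
Let $d=1$, $T=1$, $\kappa=0$, $H=p^2/2$ and $g(y)=3\cos y$, and let $\rho_0$ be uniform on $[-\frac12,\frac12]$. For every $\tau\ge0$, optimal paths are straight and their endpoints minimize
\[
\tfrac12(y-x)^2+3\cos y+V(y).
\]
If $V$ is small in $C^2$, this function is strictly concave near $[-1,1]$, so no minimizer lies in $[-1,1]$. Minimizers are nondecreasing in $x$. Hence they jump across this interval at a point $x_V$, and $x_V\to0$ as $V\to0$ by symmetry. The terminal mass to the right of $1$ is thus a number $\vartheta\in(\frac14,\frac34)$.

Let $\rho_0^N$ be the midpoint rule, so that $\cD\le CN^{-2}$. Choosing one optimal path for each atom gives a discrete equilibrium in which the same mass is a multiple of $1/N$. Of any two consecutive values of $N$, at least one satisfies $\dist(N\vartheta,\mathbb Z)\ge1/8$. For such $N$, a smooth test function equal to $0$ for $y\le-1$ and to $1$ for $y\ge1$ shows that the error in $\bd_T$ is at least $c/N$.

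So the exponent $1/2$ in \eqref{intro-bound} cannot be increased, for any small $V$. We do not claim that $N^{-1/d}$ is optimal among all placements of particles when $d\ge2$.
\end{eg}

\appendix
\section{Proofs of auxiliary results}\label{app}

\subsection{Proof of Lemma \ref{lem:paths}}
Minimizers exist by the direct method. Comparison with the constant path and (A2) give $\int_0^T|\dot X|^2\le C$, and hence $|X|\le C$. On this ball, convexity in $v$ and (A2) imply $|D_vL|\le C(1+|v|)$. Together with the bound on $D_xL$, this justifies the Euler--Lagrange equations, and the terminal condition when $w\in C^1$.

It follows that both $\int_0^T|Y|$ and the total variation of $Y$ are bounded, with sums in place of integrals if $\tau>0$. Thus $|Y|\le C$. By convexity, $Y\cdot v\ge L(x,v,\mu)-L(x,0,\mu)\ge c_1|v|^2-C$, which bounds the speed. None of these constants depends on $m$ or $\tau$.

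By (A1)--(A3), the second derivatives of $L$ are bounded on bounded sets, uniformly over $\mu\in\cP(B_K)$. The first variation of the action in the direction $(1-t/T)h$ is $-Y(0)\cdot h$. Taylor's formula gives \eqref{shift}.\qed

\subsection{Proof of Lemma \ref{lem:resp}}
Let $\mathcal C$ be the compact set of $K$-Lipschitz paths in $B_K$, piecewise affine if $\tau>0$. For $Q\in\cP(\mathcal C)$ with initial law $\rho$ and terminal law $\nu$, consider
\[
\mathcal J(Q)=\int\big(S^{m,\tau}(X)+f(X(T))\big)\dd Q(X)+\frac\kappa2\langle G*\nu,\nu\rangle.
\]
This functional is convex and lower semicontinuous on a compact convex set. A measure minimizes it if and only if it minimizes the linearized cost, whose terminal part is $f+\kappa G*\nu$. By Lemma~\ref{lem:paths} and measurable selection, this happens exactly when the measure is a response. Finally, $\mathcal J$ depends continuously on $(m,V)$, uniformly in $Q$. This gives the closed graph.\qed

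\subsection{Proof of Proposition \ref{prop:quad}}
(i) We use the partial colouring method of discrepancy theory \cite[Chapter~4]{Ma}, together with two known results. Write $\mathsf N(A,A')$ for the least number of translates of $A'$ that cover $A$.
\begin{itemize}
\item Bronshtein \cite{Br}: convex functions on $B_{R_0}$ with a fixed bound on their values and Lipschitz constants admit uniform $\theta$-nets of cardinality at most $\exp(C\theta^{-d/2})$.
\item Artstein, Milman and Szarek \cite{AMS}: there is an absolute constant $c$ such that $\log\mathsf N(D,c\mathcal K^\circ)\le c\log\mathsf N(\mathcal K,D)$ for every symmetric convex body $\mathcal K\subset\R^l$. Here $D$ is the Euclidean unit ball and $\mathcal K^\circ$ is the polar body.
\end{itemize}
Let $\mathcal F$ consist of the differences of two convex $1$-Lipschitz functions on $B_{R_0}$ that are bounded by $R_0+1$. This class is convex and symmetric, contains the constant $1$, and satisfies Bronshtein's bound.

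Consider a positive measure on $B_{R_0}$ with $k$ atoms and mass at most $2$. Its $l=\lceil k/2\rceil$ lightest atoms $x_i$ have weights $\alpha_i\le4/k$. The set
\[
\mathcal K_0=\{(\alpha_i\phi(x_i))_{i\le l}:\phi\in\mathcal F\}\subset\R^l
\]
is covered by $\exp(C\theta^{-d/2})$ Euclidean balls of radius $r=4\theta/\sqrt l$. Apply the duality theorem to $\mathcal K=(\mathcal K_0+rD)/(2r)$, with $\theta=C'l^{-2/d}$ and $C'$ large. It shows that $D$ is covered by at most $2^{l/2}$ translates of $c\mathcal K^\circ$.

One translate therefore contains at least $2^{l/2}$ points of $l^{-1/2}\{\pm1\}^l$. A Hamming ball of radius $l/10$ has at most $2^{0.47l}$ points, so two of the corresponding sign vectors differ in more than $l/10$ places. Their half-difference $\omega\in\{0,\pm1\}^l$ lies in $c\sqrt l\,\mathcal K^\circ$. Hence
\[
\Big|\sum_{i\le l}\omega_i\alpha_i\phi(x_i)\Big|\le2cr\sqrt l\le Ck^{-2/d}\qquad\text{for all }\phi\in\mathcal F.
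\]
After a change of sign, more than $l/20$ entries of $\omega$ equal $-1$. Replacing $\alpha_i$ by $(1+\omega_i)\alpha_i$ then removes at least $k/40$ atoms, and changes every integral over $\mathcal F$ by at most $Ck^{-2/d}$.

Start from a finitely supported probability measure within $N^{-2/d}$ of $\rho_0$ in $\cW_1$, and repeat this step while $k>N$. The errors are dominated by a geometric series with sum $CN^{-2/d}$. Since $1\in\mathcal F$, the mass stays within $CN^{-2/d}$ of $1$. For large $N$ it thus stays in $[\frac12,2]$, and we finish by normalizing. For bounded $N$ the claim is trivial.

(ii) By extension and mollification, we may take $\phi$ to be smooth, convex and $1$-Lipschitz on $\R^d$. Let $Q$ be a cube of positive mass, with $\rho_0$-barycentre $x_Q$, and let $c_Q$ be the Lebesgue average of $D\phi$ over $Q$. Convexity and Poincar\'e's inequality give
\[
0\le\int_Q\big(\phi-\phi(x_Q)\big)\dd\rho_0\le\int_Q\big(D\phi(x)-c_Q\big)\cdot(x-x_Q)\dd\rho_0\le C\|\rho_0\|_{L^\infty}h^2\int_Q\Delta\phi\dd x.
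\]
Sum over the cubes. The integral of the Laplacian of $\phi$ over $B_{R_0+\sqrt d}$ is bounded, by the divergence theorem.\qed

\end{document}
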